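\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{as}{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{On the invariant graph as a barrier in forwarding control of multistable semilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forwarding feedback for semilinear infinite-dimensional cascades is studied when the plant is only locally exponentially stable. We assume that, inside the basin of attraction, motions with finite input energy are bounded and free motions are asymptotically compact. We also assume that the output fed to the integrators has nonzero mean for every chain-ordered invariant measure on the basin boundary. The invariant graph then blows up at that boundary, and the unmodified feedback keeps the plant in its basin for every gain, integrator state and locally integrable reference. If the linearized closed loop is exponentially stable, the whole basin is stabilized and small set-points are tracked semiglobally. For single-input single-output gradient-like plants whose only boundary equilibrium is a nondegenerate saddle, the output condition is also necessary for stabilization at all gains. Applications to a buckled beam and to a heat equation with blow-up are given.
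\end{abstract}

\section{Introduction}

Forwarding is a classical method for cascades in which a stable plant with state $x$ drives integrators or undamped oscillators with state $z$ \cite{MP}. It rests on a map $\M$ whose graph $z=\M(x)$ is invariant when the control is switched off. Vanspranghe, Brivadis and Paunonen \cite{VBP} constructed this map for semilinear infinite-dimensional plants by solving a nonlinear Sylvester equation. They studied, with gain $k=1$, the feedback
\begin{equation}\label{eq:fb}
u=k\,g(x)^*\d\M(x)^*[z-\M(x)],
\end{equation}
where $g$ is the input operator. Their plant is semiglobally input-to-state stable. Earlier nonlinear results assume contraction \cite{GAAM,VB}, and later work treats conservative linear plants with input nonlinearities \cite{Ma}. In none of these settings does the plant have a basin of attraction out of which it could be pushed.

We ask what \eqref{eq:fb} does to a plant that has such a basin $\Omega$, for instance a buckled beam. The feedback is unbounded in $z$ and has no term designed to protect the plant, so one would expect a large integrator state to drive $x$ out of $\Omega$. Consider, however,
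\[
\dot x=-x+x^2+u,\qquad \dot z=x,\qquad \Omega=(-\infty,1),\qquad \M(x)=\log(1-x).
\]
The feedback makes $|z-\M(x)|$ nonincreasing, and $z$ stays finite as long as $x$ does. Hence $x$ never reaches $1$, whatever the values of $k$ and $z(0)$.

We show that this is a general phenomenon, governed by the mean value of the output along free motions on $\partial\Omega$. Under boundedness and compactness hypotheses on motions inside $\Omega$, and an \emph{edge condition} requiring these mean values to be nonzero, the plant never leaves $\Omega$ (Theorem~\ref{th:wp}). If moreover the linearized loop is exponentially stable, the origin attracts every state with $x\in\Omega$ (Theorem~\ref{th:stab}). No hyperbolicity is needed on $\partial\Omega$, and free solutions outside $\Omega$ may blow up. The edge condition is necessary for a class of plants with one saddle on $\partial\Omega$ (Corollary~\ref{co:iff}). When $\partial\Omega\neq\emptyset$, it requires the $z$-subsystem to contain an integrator.

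In finite dimension, stabilization on the whole basin is known for forwarding laws tailored to $\Omega$, through a Lyapunov function that is proper on $\Omega$ or a small state-dependent gain \cite{MP,AP}. Low-gain and saturated integrators also confine a plant to a stable region \cite{SP,LW}. Our point is that \eqref{eq:fb} needs none of these precautions. To our knowledge this is new even for ordinary differential equations.

Several tools are borrowed. Functions that blow up at a basin boundary are familiar from Zubov's method \cite{Zu}. Conditions on invariant measures carried by a boundary come from permanence theory \cite{Sc}, chains from \cite{Co}, and the passage from perturbed orbits to invariant measures is in the spirit of \cite{BS}.

\paragraph*{Organization of the paper}
Section~\ref{sec:stab} contains the results on invariance, stabilization and regulation. The two properties of $\M$ that they use are proved in Section~\ref{sec:syl}. Section~\ref{sec:nec} deals with necessity and Section~\ref{sec:app} with applications.

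\paragraph*{Notation}
The spaces $X,U,Y$ are real Hilbert spaces, with norms written $\|\cdot\|$. Bounded operators from $U$ to $X$ form the space $\mathcal L(U,X)$, and $\d$ denotes the Fr\'echet differential. Solutions are mild solutions, and they are called \emph{free} when $u=0$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{Stabilization and regulation on a basin of attraction}\label{sec:stab}

Let $A:\D(A)\to X$ generate an exponentially stable semigroup on $X$. Consider
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x&=Ax+f(x)+g(x)u,\label{eq:x}\\
\dot z&=Sz+y(x)-r(t),\qquad y(x)\triangleq Cx+h(x),\label{eq:z}
\end{align}
\end{subequations}
where:
\begin{itemize}
\item $f:X\to X$ and $h:X\to Y$ are differentiable, with $f(0)=0$, $\d f(0)=0$ and $h(0)=0$;
\item $\d f$, $\d h$ and $g:X\to\mathcal L(U,X)$ are Lipschitz on bounded sets;
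\item $C\in\mathcal L(\D(A),Y)$, and $S\in\mathcal L(Y)$ is skew-adjoint;
\item $r\in L^1_{\rm loc}(\R^+,Y)$ is a reference, or any other signal entering the $z$-subsystem.
\end{itemize}
Let $L\triangleq CA^{-1}$ and $\Phi(x)\triangleq SLx+h(x)-Lf(x)$. Since $C$ may be unbounded, we read \eqref{eq:z} as
\begin{equation}\label{eq:zeta}
\frac{\d}{\d t}(z-Lx)=S(z-Lx)+\Phi(x)-Lg(x)u-r.
\end{equation}
The two forms agree for classical solutions. We denote by $\Pi$ the orthogonal projection onto $\ker S$, so that $\Pi S=0$.

Let $\T_t$ be the local semiflow of free solutions to \eqref{eq:x}. The basin $\Omega$ is the set of those $x$ for which $\T_tx$ exists for all $t\ge0$ and tends to $0$. It is an open neighborhood of $0$.

\begin{as}[Motions inside the basin]\label{as:b}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For each $R$ there is $R'$ such that, for any $T$, every solution $x:[0,T]\to\Omega$ to \eqref{eq:x} with $\|x(0)\|\le R$ and $\|u\|_{L^2(0,T)}\le R$ is bounded by $R'$.
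\item If $(x_n)$ is a bounded sequence in $\Omega$ and $t_n\to\infty$, then $(\T_{t_n}x_n)$ has a convergent subsequence in $X$.
\end{enumerate}
\end{as}

By (i) and Gr\"onwall's lemma, each $\T_t$ is defined on $\overline\Omega$ and is Lipschitz on its bounded subsets. It maps $\partial\Omega$ into itself.

Let $K\subset\partial\Omega$ be compact with $\T_1K=K$. We say that $q$ is \emph{reachable} from $p$ in $K$ if, for every $\eps>0$, there is an $\eps$-chain from $p$ to $q$, that is, a finite sequence $p=p_0,\dots,p_l=q$ in $K$ with $\|\T_1p_i-p_{i+1}\|<\eps$. An \emph{edge measure} is a $\T_1$-invariant probability measure $\nu$ on such a set $K$ whose support is \emph{chain-ordered}: of any two distinct points of the support, one is reachable from the other. Its \emph{mean output} is
\[
\langle y\rangle_\nu\triangleq\int_K\int_0^1\Pi\Phi(\T_tx)\,\d t\,\d\nu(x).
\]
The name is justified by \eqref{eq:zeta}: the inner integral differs from $\int_0^1\Pi y(\T_tx)\,\d t$ by $\Pi L(\T_1x-x)$, which has zero mean. At an equilibrium $\bar x$ it equals $\Pi y(\bar x)$.

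\begin{as}[Edge condition]\label{as:e}
Every edge measure satisfies $\langle y\rangle_\nu\neq0$.
\end{as}

\begin{rem}\label{re:grad}
Call the plant \emph{gradient-like} if there is a continuous $E:\overline\Omega\to\R$ such that $E(\T_1x)<E(x)$ unless $x$ is an equilibrium. Since $\int(E-E\circ\T_1)\,\d\nu=0$, every edge measure is then carried by equilibria. Thus Assumption~\ref{as:e} holds if $0$ is outside the closed convex hull of the values of $\Pi y$ at the equilibria on $\partial\Omega$.

The chain order makes the assumption weaker than this test. Take $\dot x_i=-x_i+x_i^3+u_i$ and $\dot z=x$ in $\R^n$, so that $\Omega=(-1,1)^n$ and the test fails. If an equilibrium $q$ is reachable from an equilibrium $p$, then $p_i=q_i$ whenever $q_i\ne0$. The support of an edge measure therefore lies in one face of the cube, and Assumption~\ref{as:e} holds.
\end{rem}

The next two propositions are proved in Section~\ref{sec:syl}. The first is the construction of \cite[Theorem 4]{VBP}, carried out on $\Omega$. It uses neither assumption.

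\begin{prop}[Invariant graph]\label{pr:M}
There is a unique continuous $\M:\Omega\to Y$ with $\M(0)=0$ whose graph is invariant under \eqref{eq:sys} with $u=0$ and $r=0$. It is differentiable, and $\d\M$ is Lipschitz near each point of $\Omega$. Let $G(x)\triangleq\d\M(x)g(x)$ and $\eta\triangleq z-\M(x)$. Along any solution with $u$ continuous and $x$ in $\Omega$,
\begin{equation}\label{eq:eta}
\dot\eta=S\eta-G(x)u-r.
\end{equation}
\end{prop}

The feedback \eqref{eq:fb} thus reads $u=kG(x)^*\eta$. Fix $\rho_0>0$ such that the ball $\{\|x\|\le2\rho_0\}$ lies in $\Omega$ and $\|\M\|\le1$ on it. For $0<\rho\le\rho_0$ and $x\in\Omega$, let $\tau_\rho(x)$ be the first time $t\ge0$ at which $\|\T_tx\|\le\rho$.

\begin{prop}[Duration of transients]\label{pr:key}
Under Assumptions~\ref{as:b} and~\ref{as:e}, for all $R>0$ and $0<\rho\le\rho_0$ there exist $\eps,c>0$ with the following property. Let $[x,z]$ solve \eqref{eq:sys} on $[a,b]$, $a\le b$, with $u$ continuous. If $x(t)\in\Omega$ and $\rho\le\|x(t)\|\le R$ on $[a,b]$, and $\|u\|_{L^2(a,b)}\le\eps$, then
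\begin{equation}\label{eq:key}
b-a+\tau_\rho(x(b))\le c\left(1+\|\Pi[z(a)-\eta(b)]\|+\|r\|_{L^1(a,b)}\right).
\end{equation}
\end{prop}

\begin{theo}[Barrier property and well-posedness]\label{th:wp}
Let Assumptions~\ref{as:b} and~\ref{as:e} hold. For each $R>0$ there is $c>0$ such that
\begin{equation}\label{eq:bar}
\dist(x,X\setminus\Omega)\ge e^{-c(1+\|\Pi\M(x)\|)},\qquad x\in\Omega,\quad\|x\|\le R.
\end{equation}
For every $k>0$, $r\in L^1_{\rm loc}(\R^+,Y)$ and $[x_0,z_0]\in\Omega\times Y$, the closed loop \eqref{eq:fb}--\eqref{eq:sys} has a unique global solution, and $x(t)\in\Omega$ for all $t\ge0$.
\end{theo}

\begin{proof}
Taking $a=b$ in \eqref{eq:key} gives $\tau\triangleq\tau_{\rho_0}(x)\lesssim1+\|\Pi\M(x)\|$. The free orbit of $x$ is bounded in terms of $R$. By Gr\"onwall's lemma, there is $c'=c'(R)$ such that any free solution starting within $e^{-c'(1+\tau)}$ of $x$ stays within $\rho_0$ of $\T_tx$ on $[0,\tau]$. Such a solution enters the ball of radius $2\rho_0$, so it starts in $\Omega$. This proves \eqref{eq:bar}.

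In the variables $[x,z-Lx]$, the closed loop is a semilinear equation whose nonlinearity is Lipschitz near each point of $\Omega\times Y$. It has a unique maximal solution in that open set, defined on some $[0,t_*)$, and $u$ is continuous. By \eqref{eq:eta},
\[
\frac12\frac{\d}{\d t}\|\eta\|^2=-\frac1k\|u\|^2-\langle\eta,r\rangle .
\]
This yields first $\|\eta(t)\|\le\|\eta(0)\|+\|r\|_{L^1(0,t)}$ and then
\begin{equation}\label{eq:en}
\|\eta(t)\|^2+\frac2k\|u\|^2_{L^2(0,t)}\le\left(\|\eta(0)\|+\|r\|_{L^1(0,t)}\right)^2.
\end{equation}
Suppose that $t_*<\infty$. Then $u\in L^2(0,t_*)$, and $x$ is bounded by Assumption~\ref{as:b}. Variation of constants in \eqref{eq:x} and \eqref{eq:zeta} shows that $[x,z]$ has a limit at $t_*$. Since $\M(x)=z-\eta$ is bounded on $[0,t_*)$, \eqref{eq:bar} places this limit in $\Omega\times Y$. This contradicts maximality.
\end{proof}

We turn to convergence. The sets
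\[
\mathcal N_R\triangleq\{[x,z]\in\Omega\times Y:\|x\|+\|\M(x)\|+\|z\|\le R\}
\]
exhaust $\Omega\times Y$, and each compact subset of $\Omega\times Y$ lies in one of them.

\begin{theo}[Stabilization and set-point regulation]\label{th:stab}
Let Assumptions~\ref{as:b} and~\ref{as:e} hold, and let $k>0$ be such that
\begin{equation}\label{eq:nr}
\Lambda\triangleq S-kG(0)G(0)^*\ \text{ generates an exponentially stable semigroup.}
\end{equation}
There exists $\alpha>0$, and for each $R>0$ there exist $r_R,c_R>0$, with the following property. For every constant $r$ with $\|r\|\le r_R$, the closed loop has a locally exponentially stable equilibrium $[x^\star,z^\star]\in\D(A)\times Y$, with $Sz^\star+y(x^\star)=r$, and every solution starting in $\mathcal N_R$ satisfies
\[
\|[x(t),z(t)]-[x^\star,z^\star]\|\le c_Re^{-\alpha t},\qquad t\ge0.
\]
For $r=0$ this equilibrium is the origin, and it attracts all of $\Omega\times Y$.
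\end{theo}

\begin{proof}
\emph{Step 1: local analysis.} In the variables $[x,\eta]$ the closed loop reads
\[
\dot x=Ax+f(x)+kg(x)G(x)^*\eta,\qquad \dot\eta=[S-kG(x)G(x)^*]\eta-r .
\]
Its linear part is triangular with diagonal $(A,\Lambda)$. In a suitable equivalent norm, the corresponding semigroup is bounded by $e^{-2\alpha t}$ for some $\alpha>0$. The nonlinear remainder has Lipschitz constant at most $\alpha$ on a small closed ball $\mathcal U$ around the origin. For all small constant $r$, the ball $\mathcal U$ is therefore invariant and the flow contracts it at rate $\alpha$. The flow has a unique fixed point there, which is interior for small $r$ and is the origin if $r=0$. A constant mild solution is classical, so $x^\star\in\D(A)$ and $Sz^\star+y(x^\star)=r$. It remains to show that solutions from $\mathcal N_R$ stay bounded and reach $\mathcal U$ within a uniform time.

Choose $\delta\le\rho_0$ so that $\mathcal U$ contains $\{\|x\|\le\delta,\ \|\eta\|\le\delta\}$. Reducing $\delta$, we may assume by \eqref{eq:nr} that
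\begin{equation}\label{eq:dec}
\|\eta(t)\|\le c_1e^{-\alpha(t-s)}\|\eta(s)\|+c_1\|r\|_{L^1(s,t)}
\end{equation}
whenever $\|x\|\le\delta$ on $[s,t]$. Since $e^{tA}$ is exponentially stable and $\d f(0)=0$, there are also $\rho\in(0,\delta)$ and $\eps_0>0$ such that
\begin{equation}\label{eq:trap}
\|x(s)\|\le\rho\ \text{ and }\ \|u\|_{L^2(s,t)}\le\eps_0\quad\Longrightarrow\quad\|x\|\le\delta\ \text{ on }[s,t].
\end{equation}

\emph{Step 2: a bound on $z$.} Take initial data in $\mathcal N_R$ and any $T$ with $T\|r\|\le1$. The constants in this step depend on $R$ but not on $T$. By \eqref{eq:en} and Assumption~\ref{as:b}, on $[0,T]$ we have
\[
\|\eta\|\le R+1,\qquad \|u\|_{L^2}^2\le k(R+1)^2/2,\qquad \|x\|\le R'.
\]
Let $\eps\le\eps_0$ be given by Proposition~\ref{pr:key} for $R'$ and $\rho$. Fix an integer $m\ge k(R+1)^2/(2\eps^2)$. Call an interval $[a,b]\subset[0,T]$ \emph{quiet} if $\|u\|_{L^2(a,b)}\le\eps$.

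On a quiet interval, let $t_1$ be the first time at which $\|x\|\le\rho$, or $t_1=b$ if there is none. Proposition~\ref{pr:key} on $[a,t_1]$ gives
\begin{equation}\label{eq:t1}
t_1-a\lesssim1+\|z(a)\|.
\end{equation}
As $e^{tS}$ is isometric, \eqref{eq:zeta} then gives $\|z\|\lesssim1+\|z(a)\|$ on $[a,t_1]$. On $(t_1,b]$ we have $\|x\|\le\delta$ by \eqref{eq:trap}, and hence $\|z\|\le\|\eta\|+1$.

Now $[0,T]$ is a union of $m$ consecutive quiet intervals. By induction over them, $z$ is bounded on $[0,T]$ by a constant independent of $T$. Inserting this bound in \eqref{eq:t1}, we obtain $T_0$, independent of $T$, such that $\|x\|\le\delta$ on $[a+T_0,b]$ for every quiet interval $[a,b]$.

\emph{Step 3: capture.} Choose $T_1$ with $c_1e^{-\alpha T_1}(R+1)\le\delta/2$, and set $T\triangleq m(T_0+T_1)$. Take $r_R$ small enough for Step 1 and such that $Tr_R\le\min\{1,\delta/(2c_1)\}$. Divide $[0,T]$ into $m$ intervals of length $T_0+T_1$. One of them is quiet. During its last $T_1$ units of time we have $\|x\|\le\delta$, so $\|\eta\|\le\delta$ at its end by \eqref{eq:dec}. The solution has then entered $\mathcal U$.
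\end{proof}

\begin{rem}
The range condition $\operatorname{Range}G(0)=Y$ of \cite{VBP} implies \eqref{eq:nr} for every $k>0$. The stability assumption of \cite{VBP} implies Assumption~\ref{as:b} and $\Omega=X$, in which case Assumption~\ref{as:e} is void. For $f$ and $h$ as smooth as here, Theorem~\ref{th:stab} therefore contains \cite[Theorem 3]{VBP} and makes the local regulation result \cite[Theorem 5]{VBP} semiglobal in the initial data.
\end{rem}

\section{The nonlinear Sylvester equation on a basin}\label{sec:syl}

\begin{proof}[Proof of Proposition~\ref{pr:M}]
Choose an equivalent norm $|\cdot|$ and $\mu>0$ such that $|e^{tA}|\le e^{-2\mu t}$. Let $\mathcal O$ be an open $|\cdot|$-ball around $0$ on which $|\d f|\le\mu$. Gr\"onwall's lemma, applied to \eqref{eq:x} and its variational equation, gives for $x,x'\in\mathcal O$
\[
|\T_tx-\T_tx'|\le e^{-\mu t}|x-x'|,\quad |\d\T_t(x)|\le e^{-\mu t},\quad |\d\T_t(x)-\d\T_t(x')|\lesssim e^{-\mu t}|x-x'|.
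\]
For the last bound, note that the difference solves the variational equation with a forcing term of size $O(e^{-2\mu t}|x-x'|)$. On $\Omega$, define
\[
\M(x)\triangleq Lx+\F(x),\qquad \F(x)\triangleq-\int_0^\infty e^{-tS}\Phi(\T_tx)\,\d t .
\]
The estimates allow differentiation under the integral on $\mathcal O$ and show that $\d\F$ is Lipschitz there. This regularity extends to a neighborhood of any $x\in\Omega$ through the identity
\begin{equation}\label{eq:co}
\F(x)=e^{-tS}\F(\T_tx)-\int_0^te^{-sS}\Phi(\T_sx)\,\d s,
\end{equation}
with $t$ fixed so that $\T_tx\in\mathcal O$.

If $u$ is continuous, then $x(t+s)=\T_sx(t)+sg(x(t))u(t)+o(s)$ as $s\downarrow0$. By \eqref{eq:co}, the right derivative of $\F(x(t))$ is $S\F(x)+\Phi(x)+\d\F(x)g(x)u$. This expression is continuous in $t$, so it is a derivative. Subtracting it from \eqref{eq:zeta} gives \eqref{eq:eta}, and in particular the invariance of the graph. Finally, the difference $\Delta$ of two such maps satisfies $\|\Delta(x)\|=\|\Delta(\T_tx)\|\to0$, which proves uniqueness.
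\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:key}]
\emph{Step 1: reduction.} We claim that, given $\rho,R'>0$, there are $\eps\in(0,1]$ and $c>0$ such that
\begin{equation}\label{eq:claim}
T\le c\left(1+\Big\|\int_0^T\Pi\Phi(x(t))\,\d t\Big\|\right)
\end{equation}
for every solution $x:[0,T]\to\Omega$ with $\rho\le\|x\|\le R'$ and $\|u\|_{L^2(0,T)}\le\eps$.

To deduce \eqref{eq:key}, continue the given solution freely after time $b$ for a time $\tau\triangleq\tau_\rho(x(b))$. By Assumption~\ref{as:b}, the claim applies with $T=b-a+\tau$ and some $R'$ depending on $R$. By \eqref{eq:zeta} on $[a,b]$ and \eqref{eq:co} on $[b,b+\tau]$,
\[
\int_a^{b+\tau}\Pi\Phi(x)\,\d t=\Pi\Big[\eta(b)-z(a)+Lx(a)+\F(x(b+\tau))+\int_a^b(Lg(x)u+r)\,\d t\Big].
\]
The terms $Lx(a)$ and $\F(x(b+\tau))$ are bounded. The integral of $Lg(x)u$ is $O(\sqrt T)$, and Young's inequality absorbs it into the left side of \eqref{eq:claim}. This gives \eqref{eq:key}.

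\emph{Step 2: a limit set.} Suppose the claim fails. Then there are solutions $x_n:[0,T_n]\to\Omega$ with $\rho\le\|x_n\|\le R'$ and
\begin{equation}\label{eq:bad}
\|u_n\|_{L^2}\le\frac1n,\qquad T_n\ge n^2,\qquad \frac1{T_n}\int_0^{T_n}\Pi\Phi(x_n)\,\d t\to0 .
\end{equation}
By Assumption~\ref{as:b}(i) and Gr\"onwall's lemma, for some $c_2$,
\begin{equation}\label{eq:gr}
\|x_n(t+s)-\T_sx_n(t)\|\le c_2e^{c_2s}/n,\qquad 0\le t\le t+s\le T_n.
\end{equation}
Consider points $x_n(j_n)$, along any subsequence of indices $n$, where the $j_n$ are integers with $\min\{j_n,T_n-j_n\}\to\infty$. Every such sequence has a convergent subsequence. Indeed, choose $s_n\le j_n$ tending to infinity with $e^{c_2s_n}/n\to0$. Then $x_n(j_n)-\T_{s_n}x_n(j_n-s_n)\to0$, and Assumption~\ref{as:b}(ii) applies.

Let $K\subset\overline\Omega$ be the set of all limits so obtained. A diagonal argument shows that $K$ is compact. Replacing $j_n$ by $j_n\pm1$ and using \eqref{eq:gr} shows that $\T_1K=K$. As $\|p\|\ge\rho$ on $K$, no orbit in $K$ tends to $0$. Hence $K\subset\partial\Omega$.

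\emph{Step 3: an edge measure.} Let $J_n$ be the set of integers in $[n,T_n-n]$, so that $|J_n|/T_n\to1$. For $j\in J_n$, let $p_{n,j}$ be a point of $K$ nearest to $x_n(j)$. By Step 2, $\max_j\|x_n(j)-p_{n,j}\|\to0$. With \eqref{eq:gr} this gives, uniformly in $j$,
\begin{equation}\label{eq:ps}
\T_1p_{n,j}-p_{n,j+1}\to0,\qquad \int_j^{j+1}\Phi(x_n)\,\d t-\int_0^1\Phi(\T_tp_{n,j})\,\d t\to0 .
\end{equation}
Along a subsequence, the measures $|J_n|^{-1}\sum_{j\in J_n}\delta_{p_{n,j}}$ converge weakly to a probability measure $\nu$ on $K$. The first limit in \eqref{eq:ps} shows that $\nu$ is $\T_1$-invariant. The second, together with \eqref{eq:bad}, shows that $\langle y\rangle_\nu=0$.

Let $p\ne q$ lie in the support of $\nu$. There are $i_n,j_n\in J_n$ with $p_{n,i_n}\to p$ and $p_{n,j_n}\to q$. Exchanging $p$ and $q$ if needed, we have $i_n<j_n$ infinitely often. By \eqref{eq:ps}, the sequences $p,p_{n,i_n+1},\dots,p_{n,j_n-1},q$ are chains in $K$ whose largest jump tends to zero. Thus $\nu$ is an edge measure with zero mean output, contrary to Assumption~\ref{as:e}.
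\end{proof}

\section{Necessity of the edge condition}\label{sec:nec}

In this section $U=Y=\R$, $S=0$ and $r=0$. Let $\bar x\in\partial\Omega$ be an equilibrium, and put $\bar A\triangleq A+\d f(\bar x)$. We call $\bar x$ a \emph{nondegenerate saddle} if the following hold.
\begin{enumerate}[label=(\roman*)]
\item $X=\R\phi\oplus X^-$, where $\bar A\phi=\lambda\phi$ with $\lambda>0$, and $X^-$ is a closed invariant subspace on which $e^{t\bar A}$ is exponentially stable. We write $v=v^+\phi+v^-$ accordingly.
\item One branch of the unstable manifold of $\bar x$ lies in $\Omega$.
\item $g(\bar x)^+\ne0$ and $\bar G\triangleq\bar Lg(\bar x)\ne0$, where $\bar L\triangleq(C+\d h(\bar x))\bar A^{-1}$.
\end{enumerate}
Item (iii) says that the unstable mode is controllable and that the usual non-resonance condition holds at $\bar x$.

\begin{theo}[Capture by a saddle]\label{th:nec}
Let $\bar x$ be a nondegenerate saddle with $y(\bar x)=0$. For every sufficiently small $k>0$, the closed loop has a global solution in $\Omega\times\R$ such that $x(t)\to\bar x$.
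\end{theo}

\begin{proof}
The main task is to show that $G(x)\to\bar G$ as $x\to\bar x$ within a cone around the unstable branch. A shooting argument then concludes.

Fix $\sigma\in(0,\lambda)$ and an equivalent norm $|v|=\max\{|v^+|,|v^-|\}$ such that $|e^{t\bar A}v^-|\le e^{-2\sigma t}|v^-|$. In the variable $v=x-\bar x$, free solutions obey $\dot v=\bar Av+N(v)$, with $N(0)=0$ and $\d N(0)=0$. Set
\[
\bar\F(v)\triangleq\M(\bar x+v)-\bar Lv,\qquad \bar\Phi(v)\triangleq h(\bar x+v)-h(\bar x)-\d h(\bar x)v-\bar LN(v).
\]
Both $\bar\Phi$ and $\d\bar\Phi$ vanish at $0$, and $\d\bar\Phi$ is Lipschitz near $0$. Along a free solution in $\Omega$, the increment of $\M$ on $[0,t]$ is $C\int_0^tx+\int_0^th(x)$, and $\bar A\int_0^tv=v(t)-v(0)-\int_0^tN(v)$. Since $y(\bar x)=0$, it follows that
\begin{equation}\label{eq:co2}
\bar\F(v(0))=\bar\F(v(t))-\int_0^t\bar\Phi(v(s))\,\d s .
\end{equation}

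\emph{Step 1: a linear estimate.} Suppose that $\dot\psi=\bar A\psi+q$ on $[0,t]$, with $\psi^+(t)=0$ and $|q(s)|\le\frac\sigma2|\psi(s)|+Qe^{-\sigma s}$. Let $m\triangleq\max_se^{\sigma s}|\psi(s)|$. Integrating $\psi^-$ forward from $0$ and $\psi^+$ backward from $t$ gives $m\le|\psi^-(0)|+m/2+Q/\sigma$. Hence
\begin{equation}\label{eq:dich}
|\psi(s)|\le2\left(|\psi^-(0)|+Q/\sigma\right)e^{-\sigma s}.
\end{equation}

\emph{Step 2: free motion in a cone.} Let $\bar x+\gamma(s)$, $s\in\R$, be a free solution on the branch in (ii). The local unstable manifold is a $C^1$ graph over $\R\phi$, tangent to $\phi$ (see, e.g., \cite{CHT}). Changing the sign of $\phi$ if needed, $\gamma$ is therefore $C^1$, with $\gamma^+>0$, $\gamma^-=o(\gamma^+)$ and $\dot\gamma=O(\gamma^+)$ as $s\to-\infty$.

Fix $\kappa\ge1$ and let $\mathcal C_\kappa\triangleq\{v:v^+>0,\ |v^-|\le\kappa v^+\}$. Shift time so that $\gamma(s)\in\mathcal C_\kappa$ for $s\le0$ and, with $\delta\triangleq\gamma^+(0)$, so that $|\d N|\le\sigma/(2\kappa)$ on $\{|v|\le\kappa\delta\}$. Constants in Steps 2 and 3 may depend on $\kappa$ and $\delta$.

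Take a free solution with $v(0)\in\mathcal C_\kappa$ and $\theta\triangleq v^+(0)<\delta$. In the part of the cone where $v^+\le\delta$ we have $|N(v)|\le\sigma v^+/2$. Thus $\dot v^+\ge\lambda v^+/2$ there, and $|v^-|$ decreases when $|v^-|=\kappa v^+$. The solution stays in the cone until the time $t$ at which $v^+(t)=\delta$. Since $\dot v^+/v^+=\lambda+O(v^+)$ and $\int_0^tv^+\le2\delta/\lambda$, and since the same holds for $\tilde v(s)\triangleq\gamma(s-t)$, we obtain
\[
\theta e^{\lambda t}\asymp1,\qquad |v(s)|+|\tilde v(s)|+|\dot{\tilde v}(s)|\lesssim\theta e^{\lambda s},\qquad 0\le s\le t.
\]
Applying \eqref{eq:dich} to $v-\tilde v$, with $Q=0$, gives
\begin{equation}\label{eq:sh}
|v(s)-\tilde v(s)|\lesssim\theta e^{-\sigma s}.
\end{equation}
In particular $v(t)\to\gamma(0)$ as $\theta\to0$. As $\Omega$ is open, $\bar x+v(0)\in\Omega$ for small $\theta$.

\emph{Step 3: the differential of $\M$ in the cone.} Let $w$ solve $\dot w=[\bar A+\d N(v)]w$ with $|w(0)|\le1$. Since $\int_0^t|v|\lesssim1$, we have $|w(s)|\lesssim e^{\lambda s}$. Choose $\chi\in\R$ so that $\tilde w\triangleq\chi\dot{\tilde v}$ satisfies $\tilde w^+(t)=w^+(t)$. Then $|\chi|\lesssim1/\theta$ and $|\tilde w(s)|\lesssim e^{\lambda s}$, and $\tilde w$ solves the variational equation along $\tilde v$. By \eqref{eq:sh},
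\[
|[\d N(v)-\d N(\tilde v)]\tilde w|\lesssim\theta e^{(\lambda-\sigma)s}\lesssim e^{-\sigma s}.
\]
Hence \eqref{eq:dich} gives $|w(s)-\tilde w(s)|\lesssim e^{-\sigma s}$.

Differentiating \eqref{eq:co2} with respect to the initial point, at fixed $t$, yields
\[
\d\bar\F(v(0))w(0)=\d\bar\F(v(t))w(t)-\int_0^t\d\bar\Phi(v)w\,\d s .
\]
The same identity holds for $\tilde v$ and $\tilde w$, and its left side is then $\chi\bar\Phi(\tilde v(0))=O(\theta)$. We subtract the two identities and use the Lipschitz continuity of $\d\bar\F$ near the fixed point $\gamma(0)$:
\[
|\d\bar\F(v(0))w(0)|\lesssim\theta+e^{-\sigma t}+\int_0^t\theta e^{(\lambda-\sigma)s}\,\d s\lesssim\theta^{\sigma/\lambda}.
\]
Therefore $G(\bar x+v)\to\bar G$ as $v\to0$ in $\mathcal C_\kappa$, for every $\kappa$.

\emph{Step 4: shooting.} Let $k$ be so small that $\omega\triangleq k\bar G^2\le\sigma$. For the closed loop, put
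\[
p\triangleq-kg(\bar x)^+\bar G\eta,\qquad a\triangleq v^+/p,\qquad b\triangleq|v^-|/p,\qquad \beta\triangleq|g(\bar x)|/|g(\bar x)^+|.
\]
Consider the region
\[
0<p\le p_0,\qquad \frac1{4\lambda}\le a\le\frac2\lambda,\qquad b\le\frac{1+\beta}\sigma .
\]
There $v$ lies in a fixed cone and $|v|\lesssim p$. By Steps 2 and 3, for small $p_0$ the region lies in $\Omega\times\R$ and
\[
\dot p=-(\omega+o(1))p,\qquad \dot a=(\lambda+\omega)a-1+o(1),\qquad D^+b\le-\sigma b+\beta+o(1).
\]
Here $D^+$ is the upper right derivative, and the errors vanish uniformly as $p_0\to0$. For small $p_0$, a solution can thus leave the region only through one of the faces $a=1/(4\lambda)$ and $a=2/\lambda$, both of which are crossed strictly outward.

Start from $p=p_0$, $v^-=0$ and $a\in[1/(4\lambda),2/\lambda]$. The initial values of $a$ that lead to either face form two disjoint, relatively open sets, each containing an endpoint. By connectedness, some solution stays in the region for all time. Along it $p\to0$, and hence $v\to0$.
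\end{proof}

\begin{coro}[Exact criterion]\label{co:iff}
Let $U=Y=\R$, $r=0$ and $G(0)\ne0$. Suppose that the plant is gradient-like, that Assumption~\ref{as:b} holds, and that the only equilibrium on $\partial\Omega$ is a nondegenerate saddle $\bar x$. Then the origin attracts $\Omega\times\R$ for every $k>0$ if and only if $y(\bar x)\ne0$.
\end{coro}

\begin{proof}
Combine Remark~\ref{re:grad} with Theorems~\ref{th:stab} and~\ref{th:nec}.
\end{proof}

\begin{rem}
With several equilibria on $\partial\Omega$, it is not enough that the output be nonzero at each of them. Let $F$ be smooth and negative on $(0,1)$, with $F(s)=-s$ for $s\le1/4$ and $F(s)=s-1$ for $s\ge1/2$. Let $\varphi$ be smooth, with $\varphi(0)=1$ and $\varphi(s)=(1-2\log s)^{-1/2}-(1+s)^{-1}$ on $[1/2,1]$. Consider
\[
\dot x_1=F(x_1)+u,\qquad \dot x_2=2F(x_2)+u,\qquad y=\frac{F(x_1)}{x_1-1}-\frac{2F(x_2)}{x_2-1}+\varphi(x_1)F(x_1).
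\]
The output is smooth, $\Omega=(-\infty,1)^2$, and Assumption~\ref{as:b} holds. Moreover $\M=\log\frac{1-x_1}{1-x_2}+\int_0^{x_1}\varphi$ and $G(0)=1$. The boundary equilibria $(1,0)$, $(0,1)$ and $(1,1)$ have outputs $1$, $-2$ and $-1$. Yet, for $k=1$ and $-1/2\le t<0$,
\[
x_1=e^t,\qquad x_2=\tfrac12(1+e^{2t}),\qquad \eta=\sqrt{1-2t},\qquad u=1
\]
is a closed-loop solution, because $G=1/\eta$ along it. It reaches $\partial\Omega$ at $t=0$. The edge measure $\frac12(\delta_{(1,1)}+\delta_{(1,0)})$ has zero mean output.
\end{rem}

\section{Applications to snap-through and blow-up}\label{sec:app}

In both examples the space variable is $\xi\in(0,\pi)$, $U=Y=\R$ and $S=0$. We write $\|\cdot\|_2$ for the norm of $L^2(0,\pi)$.

\paragraph*{A buckled beam}
Consider the hinged extensible beam \cite{Ba}
\[
w_{tt}+\beta w_t+w_{\xi\xi\xi\xi}+(P-\|w_\xi\|_2^2)w_{\xi\xi}=b(\xi)u,\qquad w=w_{\xi\xi}=0\ \text{ at }\xi=0,\pi,
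\]
with damping $\beta>0$, axial load $P>1$ and $b\in L^2$. Let $q_n$ and $b_n$ be the coefficients of $w$ and $b$ in the basis $\phi_n=\sqrt{2/\pi}\sin n\xi$, and let $m\triangleq\|w_\xi\|_2^2-P$. Then
\[
\ddot q_n+\beta\dot q_n+(n^4+mn^2)q_n=b_nu .
\]
The equilibria are $0$ and $\pm a_n\phi_n$, where $a_n=\sqrt{P/n^2-1}$ and $n^2<P$. We regulate the midpoint deflection around $w^\circ\triangleq a_1\phi_1$, setting
\[
x=[w-w^\circ,w_t]\in X\triangleq(H^2\cap H^1_0)\times L^2,\qquad y=w(\pi/2)-w^\circ(\pi/2).
\]
The linearization $A$ at $w^\circ$ has modal stiffnesses $\kappa_1=2(P-1)$ and $\kappa_n=n^4-n^2$ for $n\ge2$, so it is exponentially stable. The remainder $f$ is a continuous polynomial on $X$.

The energy $E=\frac12\|w_t\|_2^2+\frac12\|w_{\xi\xi}\|_2^2+\frac14m^2$ satisfies
\[
\dot E=-\beta\|w_t\|_2^2+u\langle b,w_t\rangle\le\|b\|_2^2u^2/(4\beta).
\]
Thus Assumption~\ref{as:b}(i) holds and the plant is gradient-like. For (ii), consider free solutions starting in a bounded set. Along them $m$ and $\dot m=-2\langle w_{\xi\xi},w_t\rangle$ are uniformly bounded. The modal energies
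\[
H_n\triangleq\tfrac12\dot q_n^2+\tfrac12(n^4+mn^2)q_n^2+\tfrac\beta2q_n\dot q_n+\tfrac{\beta^2}4q_n^2
\]
satisfy $\dot H_n=-\frac\beta2[\dot q_n^2+(n^4+mn^2)q_n^2]+\frac12\dot mn^2q_n^2$. For all $n$ beyond a fixed index, $H_n\asymp\dot q_n^2+n^4q_n^2$ and $\dot H_n\le-\frac\beta2H_n$. The high modes therefore decay uniformly and the finitely many others are bounded, which gives (ii).

At every equilibrium other than $w^\circ$ we have $y<0$, since $a_n<a_1$ for $n\ge2$. Assumption~\ref{as:e} follows from Remark~\ref{re:grad}. By Theorem~\ref{th:wp}, the forwarding controller never makes the beam leave the basin of $w^\circ$, for any load $P>1$, gain, integrator state or reference. Theorem~\ref{th:stab} applies for every $k>0$ as soon as $G(0)=-\sum_nb_n\phi_n(\pi/2)/\kappa_n\ne0$.

\paragraph*{A heat equation with blow-up}
Consider
\[
w_t=w_{\xi\xi}+w^2+b(\xi)u,\qquad w(0)=w(\pi)=0,\qquad y=Cw,
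\]
on $X=H^1_0$ with $\|w\|=\|w_\xi\|_2$. Here $b\in X$ is nonnegative and nonzero, and $C\in\mathcal L(X,\R)$. The energy $E=\frac12\|w\|^2-\frac13\int w^3$ satisfies $\dot E=-\|w_t\|_2^2+u\int bw_t$. Hence the plant is gradient-like and $E\ge0$ on $\Omega$.

Large free solutions blow up, but Assumption~\ref{as:b}(i) holds. Along a solution in $\Omega$ with $\|w(0)\|\le R$ and $\|u\|_{L^2}\le R$, the energy identity and $E\ge0$ bound $E$ and $\int\|w_t\|_2^2\,\d t$ in terms of $R$. Multiplying the equation by $w$ gives $\frac12\|w\|^2=3E+\int(w_t-bu)w$, so that
\[
\|w\|^2\le12E+4\|w_t-bu\|_2^2 .
\]
Every time interval of length $\ell\le1$ thus contains a point at which $\|w\|\le c_1\ell^{-1/2}$, where $c_1$ depends on $R$. We may take $c_1\ge R(1+\|b\|)$, so that $t=0$ is also such a point. Let $c_0$ satisfy $\|w^2\|\le c_0\|w\|^2$, and set $\ell\triangleq\min\{1,(10c_0c_1)^{-2}\}$. For a time $\ell$ after such a point, as long as $\|w\|\le3c_1\ell^{-1/2}$, Duhamel's formula gives
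\[
\|w\|\le2c_1\ell^{-1/2}+9c_0c_1^2<3c_1\ell^{-1/2}.
\]
This bound therefore holds at all times. Item (ii) follows by parabolic smoothing.

By concavity and scaling, $-\bar w''=\bar w^2$ has exactly one nonzero solution in $X$, and it is positive. So Theorem~\ref{th:wp} applies whenever $C\bar w\ne0$, and Theorem~\ref{th:stab} applies for every $k>0$ if also $G(0)=CA^{-1}b\ne0$. Both conditions hold for a point measurement $Cw=w(\xi_0)$ with $\xi_0\in(0,\pi)$.

The condition $C\bar w\ne0$ is sharp. The operator $\bar A=\partial_\xi^2+2\bar w$ has a positive first eigenvalue, since $\int\bar w\bar A\bar w=\int\bar w^3>0$. Its second eigenfunction $\psi$ is odd about $\pi/2$ and may be taken positive on $(0,\pi/2)$. Testing against $\bar w'$ gives
\[
\lambda_2\int_0^{\pi/2}\psi\bar w'=-\psi'(0)\bar w'(0)<0,
\]
so the second eigenvalue $\lambda_2$ is negative. The first eigenfunction is positive, so $b^+\ne0$. By parabolic smoothing and comparison, the lower unstable branch stays between $0$ and $\bar w$. It converges to an equilibrium of lower energy, which can only be $0$. Thus, if $CA^{-1}b\ne0$ and $C\bar A^{-1}b\ne0$, Corollary~\ref{co:iff} shows that forwarding stabilizes $\Omega\times\R$ for all gains exactly when $C\bar w\ne0$.

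\begin{rem}
The nonlinear part of $\M$ is interpreted in \cite{VBP} as a compensation term that should improve performance. Here it is what keeps the plant in its basin. Let $G(0)\ne0$ and replace $\M$ by its linearization, so that $u=kG(0)(z-Lw)$. Start from $w(0)=0$, with $z(0)$ chosen so that $u(0)=n$. Rescaling time in \eqref{eq:x} and \eqref{eq:zeta} shows that $w(s/n)\to sb$ in $X$ as $n\to\infty$, for each fixed $s$. Since $E(sb)<0$ for large $s$, this controller drives the plant out of $\Omega$ for all large $n$, whatever the gain.
\end{rem}

\section{Concluding remarks}

Under Assumptions~\ref{as:b} and~\ref{as:e}, the size of the invariant graph bounds the time that the free plant needs to return near its equilibrium. A feedback that controls the distance to this graph therefore also keeps the plant away from its basin boundary.

Three limitations remain. The barrier uses the exact map $\M$, and we have not studied disturbances or model errors in the $x$-equation. For large persistent references, Theorem~\ref{th:wp} excludes an exit in finite time but gives no margin that is uniform in time. Finally, when $\ker S=\{0\}$ all mean outputs vanish, and we do not know whether the oscillations of $\M$ near $\partial\Omega$ can replace its growth.

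\end{document}
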